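# A Random Subspace Restores Linear Batch-Size Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear scaling rule fails once the scaled learning rate exceeds the inverse of the largest curvature. Dang, Wen, and Malladi recently recovered much of the loss caused by a batch-size increase by continuing small-batch updates in a few sharp directions. A random subspace had almost no effect in their experiment. We prove that on convex losses a random subspace does work, provided its displacement is amplified, and that it can succeed where the sharpest subspace fails.

First, when the batch grows by a factor $\kappa$, a random subspace of rank about $\kappa\eta\Lambda$ lets linear scaling reproduce the small-batch SGD trajectory on the same data. Here $\eta$ is the learning rate and $\Lambda$ bounds the Hessian trace. This rank is necessary for every method that holds a subspace. Second, with momentum and enough small steps, rank $r$ replaces the top eigenvalue in the optimal minibatch rate by $\Lambda_k/r$. Here $\Lambda_k$ bounds the trace after discarding the $k\asymp r$ largest eigenvalues. For eigenvalues decaying as $i^{-a}$ with $a>1$, the guaranteed critical batch size grows by $r^{a/2}$. Third, projecting onto the sharpest directions improves the worst-case rate by at most a logarithm. The upper bounds do not depend on the dimension, and they allow the Hessian's eigenvectors to rotate arbitrarily fast.

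## 1 Introduction

Multiplying the batch size and the SGD learning rate $\eta$ by the same factor $\kappa$ is meant to leave training unchanged (Goyal et al., 2017). This requires the gradient to stay nearly constant over $\kappa$ small steps. A single direction with curvature $L$ therefore limits the rule to $\kappa\lesssim1/(\eta L)$, however flat the other directions are.

Dang, Wen, and Malladi (2026) found that none of several hundred scaling rules for Muon was best across their training settings, and they attributed this to differences between directions. Their *directional branching* experiment increases the batch $16$-fold outside a *held subspace* and keeps small-batch updates inside it. Holding the sharpest $768$ of about $85$ million directions removed as much as $59.5\%$ of the local loss penalty. Holding $768$ random directions changed it by no more than $3\%$. Their supporting theory uses a quadratic model frozen at a checkpoint. It does not determine how large the held subspace must be, or what happens when the sharp directions move. We ask:

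> ***Q1:** How many directions must be held for a scaling rule to work on every convex loss?*

The answer is $\Theta(\kappa\eta\Lambda)$, up to an additive term that is logarithmic in $\kappa$ and proportional to $\kappa\eta L$ (Section 3). The learning rate and the held rank should both scale linearly with the batch size. Our upper bound compares two runs on the same minibatches and makes no assumption on the noise. Our lower bound covers every way of choosing and using the subspace from gradient and Hessian observations.

Reproducing a trajectory is more than is needed to reach a low loss, which leads to a second question:

> ***Q2:** Which directions should be held, and how far does holding them extend the critical batch size?*

A random subspace removes the largest eigenvalues from the number of large-batch steps, without computing any eigenvector (Section 4). With $T$ samples and $S$ large-batch steps, starting at distance $D$ from a minimizer, we obtain excess loss

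$$
O\left(\Big(\frac{\Lambda_k}{r}+\frac L\kappa\Big)\frac{D^2}{S^2}+\frac{\sigma D}{\sqrt T}\right)\qquad\text{whenever } r\gtrsim k+\log T .
$$

The optimal rate of ordinary minibatching has $L$ in place of the inner parenthesis (Cotter et al., 2011; Lan, 2012). In contrast, there are convex losses on which holding the sharpest subspace gains at most a factor $\log S$, at any fixed rank (Section 5).

Both upper bounds come from one change to directional branching. A random rank-$r$ projector in dimension $d$ retains a fraction $r/d$ of any fixed update, about $10^{-5}$ in the experiment above. We amplify the held displacement by roughly $d/r$ when evaluating gradients, and we drop the amplification when taking the large step.

## 2 Preliminaries

### 2.1 Losses and Noise

Training consists of $S$ *rounds*. Each round has $\kappa$ small steps of batch size $b$, followed by one update of all $d$ parameters. The large batch size is $B=\kappa b$, the number of small steps is $N=\kappa S$, and the sample budget is $T=SB$. Norms are Euclidean, and $c,C>0$ denote absolute constants that may change between lines.

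**Curvature.** All losses $f:\mathbb R^d\to\mathbb R$ are convex and twice continuously differentiable. Let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of $\nabla^2f(w)$. We write $L$ and $\Lambda_k$ for bounds

$$
\lambda_1(w)\le L,\qquad \sum_{i>k}\lambda_i(w)\le\Lambda_k\qquad\text{for all }w,
$$

and we put $\Lambda=\Lambda_0$. These conditions are much weaker than domination by one fixed matrix. The log-sum-exp function has $\Lambda\le1$, while any matrix dominating all of its Hessians has trace at least $d/4$.

**Noise.** In Section 4, gradients are unbiased and computed from independent samples, with single-sample covariance $\Sigma(w)$. We measure the noise by

$$
\sigma^2=\mathbb E_{z\sim\mathcal N(0,I)}\ \sup_w\ z^\top\Sigma(w)z .
$$

This is at least the usual variance bound $\sup_w\operatorname{tr}\Sigma(w)$. It is at most $\operatorname{tr}\bar\Sigma$ whenever $\Sigma(w)\preceq\bar\Sigma$ for all $w$. In particular, it equals the usual variance in the noisy quadratic model, and it is at most the mean squared feature norm in logistic regression. The noise covariance need not commute with the Hessian.

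### 2.2 Held-Subspace Methods

**Definition 1 (Amplified branching).** A round starts from an anchor $w$, with learning rate $\eta>0$ and damping $\alpha\in[0,1)$. Draw a fresh $V\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/r)$ entries. Starting from $\Delta_0=0$, for $t=0,\dots,\kappa-1$ set

$$
y_t=w+VV^\top\Delta_t,\qquad \Delta_{t+1}=(1-\alpha)\Delta_t-\eta\,\hat g_t,
\tag{1}
$$

where $\hat g_t$ is the gradient of the $t$-th small batch at $y_t$.

For $\alpha=0$, the point $w+\Delta_\kappa$ is one step along the mean of the $\kappa$ gradients at learning rate $\kappa\eta$. Setting $V=0$ gives ordinary linear scaling. Replacing $VV^\top$ by an orthogonal projector $Q$ gives the SGD analogue of directional branching. When $d\gg r$, we have $VV^\top\approx(d/r)Q$ for a uniformly random $Q$.

The recursion for $\Delta_t$ is linear, so each data-parallel worker can store its own share. A small step then requires averaging only the $r$ numbers $V^\top\hat g_t$. A $d$-dimensional vector is averaged once per round.

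Our lower bounds allow much more.

**Definition 2 (Rank-$r$ method).** In each round, the method chooses an anchor and observes the exact loss, gradient, and Hessian there. It then chooses an affine subspace of dimension at most $r$ through the anchor and observes the same quantities at any number of its points. After the last round it outputs any point. Every choice may be randomized and may depend on all earlier observations.

The method is *short-range* if its anchors, queries, and output stay within distance $o(\sqrt d)$ of the initial point as $d\to\infty$, uniformly over losses with any fixed Lipschitz constant.

Projected branching with SGD updates and dimension-independent learning rates is short-range. This includes projection onto the top eigenvectors of the anchor's Hessian. Amplified branching is not short-range.

| Held subspace | Quadratic with $\lambda_i=Li^{-a}$, $a>1$ | Worst convex loss with trace at most $\Lambda$ |
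|---|---|---|
| None | $O(L)$ | $\Omega(\Lambda/\log S)$ |
| Sharpest, projected | $O(Lr^{-a})$ | $\Omega(\Lambda/\log S)$ |
| Random, amplified | $O_a(Lr^{-a})$ | $O(\Lambda/r)$ |

**Table 1: A random subspace matches exact deflation on power-law quadratics and beats the sharpest subspace in the worst case.** Entries are coefficients of $D^2/S^2$ in the excess loss, for large $\kappa$ and $r\gtrsim\log T$. The last row is Theorem 4.2, and the lower bounds are Theorem 5.1.

## 3 Linear Scaling Holds When the Rank Scales Too

Let $f_0,\dots,f_{N-1}$ be any fixed sequence of convex minibatch losses, each satisfying the bounds $L$ and $\Lambda$. The *control run* is small-batch SGD,

$$
x_{t+1}=x_t-\eta\nabla f_t(x_t).
$$

The *scaled run* starts at $w_0=x_0$ and uses the same minibatches. It runs (1) from $w_s$ with $\alpha=0$ and sets $w_{s+1}=w_s+\Delta_\kappa$. Let $R_s=\max_{0\le t\le\kappa}\|x_{s\kappa+t}-x_{s\kappa}\|$ be the displacement of the control run in round $s$.

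**Theorem 3.1 (Linear scaling of learning rate and rank).** *Let $\eta\le1/L$, let $\theta,\delta\in(0,1/2)$, and put $\iota=\log(N/(\theta\delta))$. If*

$$
r\ge C\left(\frac{\kappa\eta(\Lambda+L\iota)}{\theta}+\iota\right),
$$

*then with probability at least $1-\delta$ over the subspaces, for every $s\le S$,*

$$
\|w_s-x_{s\kappa}\|^2\le\theta\sum_{j<s}\left(R_j^2+\|w_{j+1}-w_j\|^2\right).
$$

The scaled learning rate $\kappa\eta$ can be arbitrarily far beyond the stability threshold $2/L$. For one round and $\theta\le1/4$, the triangle inequality turns the conclusion into

$$
\|w_1-x_\kappa\|\le\sqrt{6\theta}\,R_0 .
$$

Over many rounds the errors add in squares, as the increments of a random walk do. The statement thus remains informative when noise dominates training.

A learning-rate schedule can be absorbed into the $f_t$. A fixed preconditioner $P\succ0$ is covered by a change of coordinates, after which the assumptions concern $P^{1/2}\nabla^2f_t\,P^{1/2}$.

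**Theorem 3.2 (The rank is necessary).** *Let $\eta\le1/L$, $\kappa\eta L\ge C$, and $\Lambda\ge L$. Consider a one-round method that either has rank $1\le r\le c\kappa\eta\Lambda$, or is short-range and has any fixed rank. For all large $d$, there is a loss $f$ with bounds $L,\Lambda$ such that, when every $f_t$ equals $f$, the output $\hat w$ satisfies*

$$
\|\hat w-x_\kappa\|\ge cR_0>0
$$

*with probability at least $1/2$.*

Suppose that $\kappa\eta L\ge C$ and that the effective rank $\Lambda/L$ is at least $\log\kappa$. The two theorems then show that the least rank that reproduces $\kappa$ small steps in one round, to small constant relative error, is $\Theta(\kappa\eta\Lambda)$.

**Convexity controls the rotation of sharp directions.** The gradients in (1) depend on $V$, so a random-projection bound for fixed vectors does not apply. There is also no fixed eigenspace to embed. We instead consider all gradient perturbations whose dual Bregman divergence is at most $\tau$. The trace bound forces this set to have Gaussian width at most $\sqrt{2\Lambda\tau}$, so $V^\top$ nearly preserves all of it at once (Appendix B). An energy inequality then keeps the run inside such sets (Appendix C).

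## 4 A Random Subspace Extends the Critical Batch Size

The rank in Theorem 3.1 grows with the size of the largest eigenvalues. If the goal is a low loss, each large eigenvalue costs only a constant number of held directions.

### 4.1 One Round Clips the Spectrum

On a quadratic with Hessian $H\succ0$, minimizing over the held subspace leaves the curvature

$$
H-HV(V^\top HV)^{-1}V^\top H .
$$

This is the residual of a Nyström approximation, which is small for a decaying spectrum even though $V$ is random (Frangella et al., 2023). We prove a nonlinear, stochastic counterpart.

For $\gamma>0$, define the Moreau envelope

$$
F(x)=\min_w\left\{f(w)+\frac{\|w-x\|^2}{2\gamma}\right\}.
$$

It has the same minimizers and minimum $f^\star$ as $f$, and its curvature is at most $1/\gamma$. Run (1) from an anchor $x$ with $\eta=\alpha\gamma$, and return

$$
G=-\frac{\Delta_\kappa}{\gamma(1-\beta)},\qquad
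\bar y=\frac1{1-\beta}\sum_{t<\kappa}\alpha(1-\alpha)^{\kappa-1-t}y_t,\qquad \beta=(1-\alpha)^\kappa .
\tag{2}
$$

The vector $G$ is a weighted mean of the round's gradients. We compare it with $g=\nabla F(x)$ using

$$
\Phi(a)=\sup_w\big\{F(x)+\langle g+a,w-x\rangle-F(w)\big\}\ \ge\ \frac\gamma2\|a\|^2 .
\tag{3}
$$

Thus $\Phi(a)$ measures how far $g+a$ is from being a subgradient of $F$ at $x$.

**Proposition 4.1 (One round estimates the envelope gradient).** *Let $\theta,\delta\in(0,1/3]$, $\alpha=\log(1/\theta)/\kappa$, and $\nu=\sigma^2\log(1/\theta)/B$. Suppose*

$$
r\ge\frac C\theta\left(k+\gamma\Lambda_k+\log\frac\kappa{\theta\delta}\right),\qquad
\kappa\ge12(1+\gamma L)\log\frac1\theta .
$$

*There are random vectors $a,\xi$ and a random variable $Y\ge0$ with*

$$
\mathbb E\xi=0,\quad \mathbb E\|\xi\|^2\le C\nu,\quad
\mathbb E\Phi(a)\le C\gamma(\theta\|g\|^2+\nu),\quad
\mathbb EY\le C\gamma(\|g\|^2+\nu),
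$$

*such that, with probability at least $1-\delta$,*

$$
G=g+a+\xi\qquad\text{and}\qquad f(\bar y)\le F(x)+Y .
$$

For constant $\theta$, an optimizer that receives $G$ sees a loss whose curvature has been clipped at $1/\gamma$. It pays a small relative error and noise of the order of an ordinary batch of size $B$. The rank condition does not involve $L$.

### 4.2 The Bulk of the Spectrum Controls the Number of Large Steps

Start from $\tilde w_0=w_0$. For $s=0,\dots,S-2$, compute $G_s$ by (2) at the anchor $x_s$, where

$$
x_s=\frac{s\,w_s+2\tilde w_s}{s+2},\qquad
w_{s+1}=x_s-\gamma G_s,\qquad
\tilde w_{s+1}=\tilde w_s-\frac{\gamma(s+1)}8G_s .
\tag{4}
$$

Run the last round at $w_{S-1}$ and output its average $\bar y$.

**Theorem 4.2 (Large-batch rate with a held subspace).** *Suppose $f$ has a minimizer within distance $D$ of $w_0$. Let $k\ge0$, $S\ge2$, $\kappa\ge C$, and $r\ge C(k+\log T)$. Take $\alpha$ as in Proposition 4.1 with $\theta$ a small absolute constant, and set*

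$$
\gamma=\min\left\{\frac{cr}{\Lambda_k},\ \frac{c\kappa}L,\ \frac{D\sqrt T}{\sigma S^2}\right\}.
$$

*With probability at least $9/10$,*

$$
f(\bar y)-f^\star\le C\left(\frac{\Lambda_k}r+\frac L\kappa\right)\frac{D^2}{S^2}+C\,\frac{\sigma D}{\sqrt T}.
$$

Appendix D gives the proofs. Each sample is used once, and the last term is the optimal statistical rate with no logarithmic loss.

**The critical batch size.** Put $L_{\rm eff}=\Lambda_k/r+L/\kappa$. The statistical term dominates as long as

$$
B\lesssim T^{3/4}\sqrt{\frac{\sigma}{L_{\rm eff}D}} .
$$

Accelerated minibatch SGD has the same threshold with $L$ in place of $L_{\rm eff}$.

If $\lambda_i(w)\le Li^{-a}$ at every point, with $a>1$, then $\Lambda_k\le Lk^{1-a}/(a-1)$. Taking $k\asymp r$ and $\kappa\ge r^a$ gives $L_{\rm eff}=O_a(Lr^{-a})$, so the threshold grows by a factor of order $r^{a/2}$. On a quadratic, deleting the top $r$ eigendirections exactly would leave curvature of the same order.

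## 5 The Sharpest Directions Can Be the Wrong Ones to Hold

On a quadratic, the Hessian at the anchor lists every direction that will ever be sharp. On a general convex loss, a direction can be flat at the anchor and become sharp during the round. An amplified random subspace can still react to it. A subspace selected from the anchor's Hessian need not.

**Theorem 5.1 (Limits of held subspaces).** *Fix $r,S\ge1$, $\Lambda,D>0$, and a rank-$r$ method with $S$ rounds. For all large $d$, there is a loss with Hessian trace at most $\Lambda$ and a minimizer within distance $D$ of the initial point such that, with probability at least $1/2$,*

$$
f(\hat w)-f^\star\ge\frac{c\,\Lambda D^2}{(r+\log S)\,S^3}.
$$

*If the method is short-range, the right-hand side can be replaced by*

$$
\frac{c\,\Lambda D^2}{S^2\log(2S)} .
$$

Nesterov's method attains $O(\Lambda D^2/S^2)$ with no held subspace. The second bound therefore says that projected branching gains at most a logarithm in the worst case, however its subspace is selected. Without noise and with $\kappa=r\ge C\log(rS)$, Theorem 4.2 attains $O(\Lambda D^2/(rS^2))$ on the same class. The first bound shows that this $1/r$ dependence is optimal for each fixed $S$.

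**Scope.** A factor of about $S$ remains between Theorem 4.2 and the general lower bound, and we do not close it. Held subspaces reduce the number of full-dimensional updates, but the small steps remain sequential and each multiplies by $V$. The amplified points, including $\bar y$, lie about $\sqrt{d/r}$ times farther from the anchor than the update itself, so the curvature bounds must hold at that distance. Theorem 5.1 shows that excursions growing as $\sqrt d$ cannot be avoided. We prove nothing here about nonconvex losses or about Muon's nonlinear update, and we report no experiments.

---

# Appendix

**Appendix roadmap.**

- Appendix A discusses related work.
- Appendix B proves the embedding lemma used in both upper bounds.
- Appendix C proves Theorem 3.1.
- Appendix D proves Proposition 4.1 and Theorem 4.2.
- Appendix E proves Theorems 3.2 and 5.1.

## A Related Work

**Scaling rules and the critical batch size.** SDE approximations justify linear scaling for SGD and square-root scaling for adaptive methods at small learning rates (Li et al., 2021; Malladi et al., 2022). McCandlish et al. (2018) and G. Zhang et al. (2019) describe where scaling ends using quadratic models. Z. Wang et al. (2026) derive critical batch sizes for SGD and SignSGD from functional scaling laws. These works use one batch size in all directions. The held-subspace construction and the comparison with a control run on the same data are due to Dang et al. (2026). We add the amplification and analyze the result beyond quadratics.

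**Random subspaces and sketching.** The closest precedent for Proposition 4.1 is dual random projection (L. Zhang et al., 2013). It solves a ridge-regularized linear model in a Gaussian subspace and recovers the full solution from one gradient. Lacotte and Pilanci (2020) develop this approach for objectives $h(Aw)+\lambda\|w\|^2/2$, with errors controlled by the spectrum of the fixed matrix $A$. Our damped round uses the same principle. It needs no fixed matrix or exact subproblem solution, and it works in one stochastic pass. Gaussian widths were used to analyze sketched convex programs by Pilanci and Wainwright (2015), and training in random subspaces by Larsen et al. (2022).

**Compressed communication and Hessian traces.** Ivkin et al. (2019) communicate gradient sketches, and Jovanović et al. (2026) combine low-rank optimization with infrequent synchronization. CORE (Yue et al., 2023) applies a fresh Gaussian map $VV^\top$ to each gradient. It obtains trace-dependent rates under a fixed dominating matrix or a Lipschitz Hessian. A recent preprint (arXiv:2612.06907) analyzes two-point zeroth-order descent under a pointwise trace-norm bound without a Lipschitz Hessian. In our setting one sketch is reused for $\kappa$ dependent steps and then combined with a full update. This is what removes the $k$ largest eigenvalues from the number of full updates.

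**Acceleration and parallel lower bounds.** The outer loop (4) is an inexact accelerated proximal-point method in the tradition of Güler (1992) and Monteiro and Svaiter (2013). J. Wang et al. (2017) use proximal steps to permit large batches, solving the subproblems in the full space. Carmon et al. (2023) reduce parallel depth for Lipschitz losses by querying many perturbed points, with dimension-dependent bounds.

Our hard instances use the hidden chain of Nemirovski (1994), in the randomized form of Woodworth et al. (2018) and Diakonikolas and Guzmán (2019). They use a smoothed maximum, as in Garg et al. (2021), and the short-range bound is a direct adaptation of these arguments. The radial term that handles entire unbounded subspaces is related to the wall function of Bubeck et al. (2019).

## B Embedding Dual Sublevel Sets

Call $\psi:\mathbb R^d\to\mathbb R$ an *$(\ell,m)$-function* if it is convex and $C^2$, with

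$$
\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\nabla^2\psi\preceq\ell I,\qquad\operatorname{tr}\nabla^2\psi\le m .
$$

Let $\varphi(a)=\sup_u\{\langle a,u\rangle-\psi(u)\}$ be its conjugate. We use three elementary facts.

- **(F1)** The function $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(a)\ge\|a\|^2/(2\ell)$.
- **(F2)** If $a=\nabla\psi(u)$, then $\varphi(a)+\psi(u)=\langle a,u\rangle$ and $\psi(u)\ge\|a\|^2/(2\ell)$.
- **(F3)** If $a=\nabla\psi(u)$ and $\varphi(a)>\tau_1>0$, then some $a'$ satisfies $\varphi(a')=\tau_1\le\langle a',u\rangle$.

For (F3), the map $s\mapsto\varphi(sa)$ is finite, convex, and lower semicontinuous on $[0,1]$, hence continuous. It also satisfies $\varphi(sa)\le s\varphi(a)\le\langle sa,u\rangle$.

We also use the matrix deviation inequality (Schechtman, 2006; Liaw et al., 2017). Let $K\ni0$ be bounded, with width $\mathrm w(K)=\mathbb E\sup_{a\in K}\langle z,a\rangle$ for standard Gaussian $z$. For $t\ge1$, with probability at least $1-2e^{-t}$,

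$$
\sup_{a\in K}\big|\|V^\top a\|-\|a\|\big|\le\frac C{\sqrt r}\Big(\mathrm w(K)+\sqrt t\,\sup_{a\in K}\|a\|\Big).
\tag{5}
$$

**Lemma B.1.** *Fix an $(\ell,m)$-function $\psi$, a vector $h$, and $\tau>0$. Let $1\le\iota\le r$ and $\varepsilon\ge C(m+\ell\iota)/r$. With probability at least $1-e^{-\iota}$, every $a$ with $\varphi(a)\le e^{20\iota}\tau$ satisfies*

$$
\big(\|V^\top a\|-\|a\|\big)^2\le\varepsilon(\varphi(a)+\tau),\qquad
\langle a,(VV^\top-I)h\rangle^2\le\varepsilon\|h\|^2(\varphi(a)+\tau).
$$

*Proof.* Gaussian integration by parts gives

$$
\frac{\mathrm d}{\mathrm ds}\mathbb E\psi(sz)=s\,\mathbb E\operatorname{tr}\nabla^2\psi(sz)\le sm,
$$

so $\mathbb E\psi(sz)\le ms^2/2$. Fix $\tau'>0$ and let $K=\{\varphi\le\tau'\}$. Every $a\in K$ satisfies $s\langle z,a\rangle\le\tau'+\psi(sz)$. Optimizing over $s>0$ and using (F1) yields

$$
\mathrm w(K)\le\sqrt{2m\tau'},\qquad\sup_{a\in K}\|a\|\le\sqrt{2\ell\tau'} .
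$$

By (5) with $t=8\iota$, the first deviation is at most $C\sqrt{(m+\ell\iota)\tau'/r}$ on $K$.

For the second deviation, assume $\|h\|=1$ and put $q=V^\top h$. The matrix $(I-hh^\top)V$ is independent of $q$. Hence

$$
(VV^\top-I)h\ \overset{\rm law}=\ (\|q\|^2-1)h+\frac{\|q\|}{\sqrt r}(I-hh^\top)z,
$$

with $z$ independent of $q$. Since $\iota\le r$, a chi-square bound gives $|\|q\|^2-1|\le C\sqrt{\iota/r}$ except with probability $2e^{-8\iota}$. The variable $\sup_{a\in K}|\langle a,(I-hh^\top)z\rangle|$ has mean at most $2\mathrm w(K)$ and is $\sqrt{2\ell\tau'}$-Lipschitz in $z$. Gaussian concentration then bounds the second deviation on $K$ by $C\sqrt{(m+\ell\iota)\tau'/r}$.

Both bounds hold except with probability $5e^{-8\iota}$. Apply them at $\tau'=e^j\tau$ for $j=0,\dots,\lceil20\iota\rceil$. The total failure probability is at most $110\iota e^{-8\iota}\le e^{-\iota}$. Each admissible $a$ lies in one of these sets with $\tau'\le e(\varphi(a)+\tau)$. ∎

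## C Proof of Theorem 3.1

We prove the conclusion with $12\theta$ in place of $\theta$, for $\theta\le1/10$. Replacing $\theta$ by $\theta/12$ gives the theorem. We also multiply $\iota$ by a large absolute constant, which only changes $C$.

**Setup for one round.** Condition on the earlier subspaces and index the current round by $t=0,\dots,\kappa-1$. Write $w$ for its anchor and $x_0,\dots,x_\kappa$ for the control iterates. Put

$$
\mathsf e=w-x_0,\qquad h_t=x_t-x_0,\qquad R=\max_{t\le\kappa}\|h_t\|,\qquad\rho^2=R^2+\|\mathsf e\|^2/S .
$$

If $\rho=0$, both runs stay at $x_0$. Assume $\rho>0$. Define the $(L,\Lambda)$-functions

$$
\psi_t(u)=f_t(x_t+u)-f_t(x_t)-\langle\nabla f_t(x_t),u\rangle,
$$

with conjugates $\varphi_t$. They do not depend on $V$. Let

$$
a_t=\nabla\psi_t(y_t-x_t),\qquad v_t=\Delta_t-h_t=-\eta\sum_{j<t}a_j .
$$

The error at the next anchor is $\mathsf e+v_\kappa$, and

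$$
y_t-x_t=\mathsf e+VV^\top v_t+(VV^\top-I)h_t .
\tag{6}
$$

Set $\varepsilon=\theta/(\kappa\eta)$, $\tau=\varepsilon\rho^2$, and $\tau_1=e^{20\iota}\tau$. Apply Lemma B.1 to each $\psi_t$ with $h=h_t$. Apply it also to the $(\kappa\eta L,\kappa\eta\Lambda)$-function $\Psi=\eta\sum_t\psi_t$, with $(\varepsilon,\tau)$ replaced by $(\theta,\theta\rho^2)$. The rank assumption permits all these applications. Over all rounds they fail with probability at most $2Ne^{-\iota}\le\delta$. Assume that none fails.

**Energy inequality.** Suppose $\varphi_t(a_t)\le\tau_1$ for all $t<n$. Abbreviate $\varphi=\varphi_t(a_t)$ and $\psi=\psi_t(y_t-x_t)$, and define

$$
E_t=\langle v_t,\mathsf e\rangle+\tfrac12\|V^\top v_t\|^2 .
$$

By (F2) and (6),

$$
E_{t+1}-E_t=-\eta(\varphi+\psi)+\eta\langle a_t,(VV^\top-I)h_t\rangle+\frac{\eta^2}2\|V^\top a_t\|^2 .
$$

The inner product is at most $\sqrt{\tau(\varphi+\tau)}\le(\varphi+\tau)/4+\tau$. Using (F1), (F2), $\eta L\le1$, and $\eta\varepsilon\le1/10$,

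$$
\frac{\eta^2}2\|V^\top a_t\|^2\le\frac58\eta^2\|a_t\|^2+\frac52\eta^2\varepsilon(\varphi+\tau)
\le\eta\Big(\psi+\frac\varphi4\Big)+\frac\eta4(\varphi+\tau).
$$

Thus $E_{t+1}-E_t\le-\eta\varphi/4+3\eta\tau/2$. With $\Gamma_n=\eta\sum_{t<n}\varphi_t(a_t)$, summing gives

$$
E_n+\frac{\Gamma_n}4\le\frac32\theta\rho^2 .
\tag{7}
$$

**The run stays in the range of the lemma.** The Fenchel–Young inequality gives $\Psi^*(-v_n)\le\Gamma_n$. By (F1), $\|v_n\|^2\le2\kappa\Gamma_n$, so

$$
|\langle v_n,\mathsf e\rangle|\le\Gamma_n/8+4\kappa\|\mathsf e\|^2\le\Gamma_n/8+4N\rho^2 .
$$

Substituting in (7),

$$
\|V^\top v_n\|^2+\Gamma_n\le CN\rho^2 .
\tag{8}
$$

Suppose $n<\kappa$ and $\varphi_n(a_n)>\tau_1$. Take $a'$ from (F3). The lemma applies to $a'$, so (6) and (8) give

$$
\tau_1\le\langle a',y_n-x_n\rangle\le C\sqrt{(L+\varepsilon)\tau_1N}\,\rho .
$$

Since $L/\varepsilon\le\kappa/\theta$, this implies $\tau_1\le CN^2\tau/\theta$, contrary to the choice of $\iota$. By induction, (7) and (8) hold for all $n\le\kappa$.

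**Returning to the full space.** Write $v=v_\kappa$. By (8), the lemma for $\Psi$ applies to $-v$. Therefore

$$
\|v\|^2-\|V^\top v\|^2\le2\|v\|\sqrt{\theta(\Gamma_\kappa+\theta\rho^2)}\le\frac{\Gamma_\kappa+\theta\rho^2}2+2\theta\|v\|^2 .
$$

Adding twice (7) cancels $\Gamma_\kappa$:

$$
\|\mathsf e+v\|^2-\|\mathsf e\|^2=2E_\kappa+\|v\|^2-\|V^\top v\|^2\le4\theta\rho^2+2\theta\|v\|^2 .
$$

Finally, $\|v\|\le R+\|\Delta_\kappa\|$, so

$$
\|\mathsf e+v\|^2\le\Big(1+\frac{4\theta}S\Big)\|\mathsf e\|^2+8\theta\big(R^2+\|\Delta_\kappa\|^2\big).
$$

Iterate from zero initial error and use $(1+4\theta/S)^S\le3/2$. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

**Two conjugate functions.** Let $p=x-\gamma g$ be the minimizer defining $F(x)$, so that $\nabla f(p)=g$. The function

$$
\psi(u)=f(p+u)-f(p)-\langle g,u\rangle
$$

is an $(L,kL+\Lambda_k)$-function. Call its conjugate $\varphi$.

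At every point, $\nabla^2F=H(I+\gamma H)^{-1}$, where $H$ is the Hessian of $f$ at the corresponding proximal point. Its $i$-th eigenvalue is at most $\min\{\lambda_i(H),1/\gamma\}$. Hence

$$
\Psi(u)=F(x+u)-F(x)-\langle g,u\rangle
$$

is a $(1/\gamma,\ k/\gamma+\Lambda_k)$-function. Its conjugate is the function $\Phi$ in (3). The identity $F^*=f^*+\gamma\|\cdot\|^2/2$ between conjugates gives

$$
\Phi(a)=\varphi(a)+\frac\gamma2\|a\|^2 .
$$

Put

$$
L'=L+\frac1\gamma,\qquad M=\gamma(\|g\|^2+\nu),\qquad\tau=\theta M,\qquad\iota=\log\frac{C\kappa}{\theta\delta},\qquad\tau_1=e^{10\iota}\tau .
$$

If $M=0$, the round stays at $x$ and the claim is immediate. Assume $M>0$. The hypotheses give $\alpha\le\alpha\gamma L'\le1/12$, $\gamma L'\le\kappa$, and $\beta\le\theta$.

Call $V$ *good* if all of the following hold:

- $\|V^\top g\|\le2\|g\|$;
- the conclusion of Lemma B.1 holds for $\psi$, with $\varepsilon=\theta L'$ and $h=\gamma g$;
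- the conclusion of Lemma B.1 holds for $\Psi$, with $\varepsilon=\theta/\gamma$ and $h=\gamma g$.

By the rank assumption, $V$ is good with probability at least $1-3e^{-\iota}$.

Let $\nu_V=(\alpha/b)\sup_w\operatorname{tr}(V^\top\Sigma(w)V)$. Bounding the supremum column by column gives $\mathbb E\nu_V\le\alpha\sigma^2/b=\nu$.

**A truncated process.** Write $\hat g_t=g+a_t+\xi_t$, where $a_t=\nabla\psi(y_t-p)$ and $\xi_t$ is the minibatch noise at $y_t$. Define

$$
v_t=V^\top(\Delta_t+\gamma g),\qquad\zeta=-\gamma(VV^\top-I)g .
$$

Then

$$
y_t-p=Vv_t+\zeta,\qquad v_{t+1}=(1-\alpha)v_t-\alpha\gamma V^\top(a_t+\xi_t),\qquad v_0=\gamma V^\top g .
\tag{9}
$$

We analyze a modified process on the same samples. In it, $a_t$ is reset to $0$ whenever $V$ is not good or $\varphi(a_t)>\tau_1$. It still satisfies (9), and its noises are still martingale differences. We will show that resets are unlikely.

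Let $q_t=\langle a_t,y_t-p\rangle$. By (F2), $q_t\ge\varphi(a_t)$ at every step, and $q_t\ge\psi(y_t-p)$ at every step without a reset. For any sequence $(s_t)$, write

$$
[s]_n=\sum_{t<n}\alpha(1-\alpha)^{n-1-t}s_t,\qquad\beta_n=(1-\alpha)^n .
$$

The weights sum to $1-\beta_n\le1$.

**Energy inequality.** Condition on a good $V$. By (F1) and the lemma, $\|V^\top a_t\|^2\le6L'(q_t+\tau)$. Also $\langle v_t,V^\top a_t\rangle=q_t-\langle a_t,\zeta\rangle$. Expanding the square in (9) and using $6\alpha\gamma L'\le1/2$ gives

$$
\frac{\mathbb E_t\|v_{t+1}\|^2}\gamma\le(1-\alpha)\frac{\|v_t\|^2}\gamma+\alpha\Big(-q_t+2(1-\alpha)\langle a_t,\zeta\rangle+\tau+\gamma\nu_V\Big),
$$

where $\mathbb E_t$ averages over the $t$-th minibatch. Fix $n\le\kappa$, and put $\bar a=[a]_n$ and $X_n=\|v_n\|^2/\gamma+[q]_n$. Unrolling the recursion,

$$
\mathbb EX_n\le4\beta_n\gamma\|g\|^2+2\,\mathbb E|\langle\bar a,\zeta\rangle|+\tau+\gamma\nu_V .
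\tag{10}
$$

These expectations are finite because the $a_t$ are bounded.

**The averaged error sees only the clipped spectrum.** Convexity gives $\varphi(\bar a)\le\min\{[q]_n,\tau_1\}$. Thus $\Phi(\bar a)\le\gamma L'\tau_1\le e^{20\iota}\tau$, and the lemma for $\Psi$ applies to $\bar a$. It yields

$$
2|\langle\bar a,\zeta\rangle|\le2\sqrt{\theta\gamma\|g\|^2(\Phi(\bar a)+\tau)}\le\frac{\Phi(\bar a)+\tau}{10}+10\theta\gamma\|g\|^2
\tag{11}
$$

and

$$
\Phi(\bar a)=\varphi(\bar a)+\frac\gamma2\|\bar a\|^2\le[q]_n+\gamma\|V^\top\bar a\|^2+\theta(\Phi(\bar a)+\tau).
$$

By (9),

$$
\gamma V^\top\bar a=\beta_nv_0-v_n-\gamma V^\top[\xi]_n .
$$

Orthogonality of martingale differences gives $\mathbb E\|V^\top[\xi]_n\|^2\le\nu_V$. Since $\theta\le1/3$, we obtain

$$
\mathbb E\Phi(\bar a)\le5\,\mathbb EX_n+C\big(\beta_n\gamma\|g\|^2+\gamma\nu_V+\tau\big).
\tag{12}
$$

Insert (11) and (12) into (10). The coefficient of $\mathbb EX_n$ on the right is $1/2$, so

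$$
\mathbb EX_n+\mathbb E\Phi([a]_n)\le C\big((\theta+\beta_n)\gamma\|g\|^2+\gamma\nu_V+\tau\big).
\tag{13}
$$

**Resets are unlikely.** Suppose $V$ is good and a reset occurs at step $t$. By (F3), (9), and the lemma for $\psi$,

$$
\tau_1\le C\sqrt{L'\tau_1}\,(\|v_t\|+\gamma\|g\|).
$$

Integrating (13) over good $V$ shows that

$$
\mathbb E\big[(\|v_t\|+\gamma\|g\|)^2\,\mathbf 1_{V\text{ good}}\big]\le C\gamma M .
$$

By Markov's inequality and a union bound over $t$, the probability of such a reset is at most

$$
\frac{C\kappa\gamma L'M}{\tau_1}\le\frac{C\kappa^2e^{-10\iota}}\theta\le e^{-\iota}.
$$

The modified and actual processes therefore agree with probability at least $1-4e^{-\iota}\ge1-\delta$.

**The returned vectors.** Using the modified process, define

$$
a=\frac{[a]_\kappa}{1-\beta},\qquad\xi=\frac{[\xi]_\kappa}{1-\beta}.
$$

When the processes agree, $G=g+a+\xi$. The martingale property and $\operatorname{tr}\Sigma(w)\le\sigma^2$ give $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le3\nu$.

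If $V$ is not good, then $a=0$. Otherwise, convexity gives

$$
\Phi(a)\le\frac{[q]_\kappa}{1-\beta}+\frac{\Phi([a]_\kappa)}{(1-\beta)^2}.
$$

Now (13) with $\beta\le\theta$ and $\tau=\theta M$ proves the bound on $\mathbb E\Phi(a)$.

Finally, for good $V$,

$$
\langle g,y_t-p\rangle=\langle V^\top g,v_t\rangle+\gamma\big(\|g\|^2-\|V^\top g\|^2\big)\le\frac{\|v_t\|^2}\gamma+2\gamma\|g\|^2 .
$$

Set

$$
Y=\left(\frac{[\,q+\|v\|^2/\gamma\,]_\kappa}{1-\beta}+2\gamma\|g\|^2\right)\mathbf 1_{V\text{ good}} .
$$

Then $\mathbb EY\le CM$ by (13). If no reset occurs, Jensen's inequality gives $f(\bar y)\le f(p)+Y\le F(x)+Y$. ∎

### D.2 Proof of Theorem 4.2

Apply Proposition 4.1 in each round, conditionally on the past, with $\delta=1/(20S)$. Its hypotheses follow from the choices of $r$, $\kappa$, and $\gamma$. We analyze (4) with $G_s$ replaced by the vector $g+a+\xi$ from the proposition. With probability at least $19/20$, this process agrees with the actual one and the proposition's bound on $f(\bar y)$ holds in the last round.

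Let $w^\star$ be a minimizer within distance $D$ of $w_0$. Define

$$
A_s=\frac{\gamma s(s+1)}{16},\qquad c_s=A_{s+1}-A_s,\qquad P_s=A_s\big(F(w_s)-f^\star\big)+\frac12\|\tilde w_s-w^\star\|^2 .
$$

Then $c_s=\gamma(s+1)/8$, $c_s^2\le\gamma A_{s+1}/4$, and $A_{s+1}x_s=A_sw_s+c_s\tilde w_s$.

Since $F$ is $1/\gamma$-smooth,

$$
F(w_{s+1})\le F(x_s)-\frac\gamma2\|g\|^2+\frac\gamma2\|a+\xi\|^2 .
$$

By (3), every $w$ satisfies $F(x_s)\le F(w)+\langle g+a,x_s-w\rangle+\Phi(a)$. Use this at $w_s$ with weight $A_s$ and at $w^\star$ with weight $c_s$:

$$
A_{s+1}\big(F(x_s)-f^\star\big)\le A_s\big(F(w_s)-f^\star\big)+c_s\langle g+a,\tilde w_s-w^\star\rangle+A_{s+1}\Phi(a).
$$

Expanding $\|\tilde w_{s+1}-w^\star\|^2/2$ cancels this inner product and leaves a mean-zero term in $\xi$. It also contributes

$$
\frac{c_s^2}2\|G_s\|^2\le\frac{\gamma A_{s+1}}4\big(\|g\|^2+\|a+\xi\|^2\big).
$$

Condition on the past and use $\gamma\|a\|^2\le2\Phi(a)$. This gives

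$$
\mathbb EP_{s+1}-P_s\le A_{s+1}\Big(4\,\mathbb E\Phi(a)+\frac{3\gamma}2\mathbb E\|\xi\|^2-\frac\gamma4\|g\|^2\Big)\le CA_{s+1}\frac{\gamma\sigma^2}B,
$$

provided $\theta$ is a small enough absolute constant. Summing over $s\le S-2$,

$$
\mathbb EF(w_{S-1})-f^\star\le C\Big(\frac{D^2}{\gamma S^2}+\frac{\gamma S^2\sigma^2}T\Big).
\tag{14}
$$

In the last round, $\gamma\|g\|^2\le2(F(w_{S-1})-f^\star)$. Hence the nonnegative variable $F(w_{S-1})-f^\star+Y$ also has expectation bounded by the right side of (14), with a larger $C$. Markov's inequality bounds it by $20$ times that value with probability at least $19/20$. Substituting the choice of $\gamma$ completes the proof. ∎

## E Lower Bounds

Take the initial point to be $0$. Put $n=2S+1$ and $q=3+\log(n+1)$.

**A smooth maximum.** For $p=(p_0,\dots,p_n)$, define

$$
\operatorname{smax}(p)=\min_{t\in\mathbb R}\Big\{t+\frac1q\sum_i(1+p_i-t)_+^q\Big\}.
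$$

This function is convex and nondecreasing in each coordinate. The minimizing $t$ solves $\sum_i(1+p_i-t)_+^{q-1}=1$, so $t\ge\max_ip_i$. Consequently, coordinates at least $1$ below the maximum can be deleted without changing the value. Moreover, $\operatorname{smax}(p)\ge\max_ip_i+1/q$, with equality if only one coordinate remains.

By the implicit function theorem, $\operatorname{smax}$ is $C^2$. Its gradient is the probability vector with entries $(1+p_i-t)_+^{q-1}$. Its Hessian is

$$
\operatorname{diag}(\mu)-\frac{\mu\mu^\top}{\sum_i\mu_i},\qquad\mu_i=(q-1)(1+p_i-t)_+^{q-2}.
$$

Hölder's inequality gives $\sum_i\mu_i\le(q-1)(n+1)^{1/(q-1)}\le eq$.

**The hard loss.** Let $u_1,\dots,u_n$ be uniformly random orthonormal vectors. Let $\varepsilon^2=C_1(r+\log n)/d$, with $C_1$ a large absolute constant. Set

$$
\omega(x)=\begin{cases}\sqrt{1+\varepsilon^2\|x\|^2}&\text{for a general method},\\ 1&\text{for a short-range method}.\end{cases}
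$$

Define

$$
p_0(x)=-n,\qquad p_i(x)=\langle u_i,x\rangle+4(n+1-i)\,\omega(x),\qquad f(x)=\operatorname{smax}(p(x)).
$$

Take $d\ge2n$ so large that $8n^{3/2}\varepsilon\le1$. Then $\|\nabla p_i\|\le2$ and $0\preceq\nabla^2p_i\preceq4n\varepsilon^2I$. Thus $f$ is convex, $C^2$, and $2$-Lipschitz. The chain rule gives $\nabla^2f\preceq C(\log n)I$ and $\operatorname{tr}\nabla^2f\le\bar\Lambda$, where

$$
\bar\Lambda=\begin{cases}Cn(r+\log n)&\text{in the general case},\\ C\log n&\text{in the short-range case}.\end{cases}
$$

The point $x^\star=-8n\sum_iu_i$ has norm $\bar D=8n^{3/2}$. For $i\ge1$,

$$
p_i(x^\star)\le-8n+4\sqrt2\,n\le-n-1 .
$$

Hence $x^\star$ is a minimizer and $f^\star=-n+1/q$.

**Lemma E.1.** *For all large $d$, some choice of $u_1,\dots,u_n$ forces $f(\hat w)-f^\star\ge n$ with probability at least $1/2$.*

*Proof.* Divide the method into $n$ phases: an anchor and a subspace for each round, followed by the output. Let $f^{(i)}$ be defined as $f$ using only $p_0,\dots,p_i$. Consider the auxiliary execution in which phase $i$ is answered using $f^{(i)}$.

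Let $W_i$ be the linear span of the point or affine subspace chosen in phase $i$. It has dimension at most $r+1$ and depends only on the method's randomness and $u_1,\dots,u_{i-1}$. Conditionally on these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a space of dimension at least $d/2$. Concentration on the sphere shows that its projection on $W_i$ has norm greater than $\varepsilon$ with probability at most $1/(2n^2)$. With probability at least $1/2$, therefore,

$$
|\langle u_j,x\rangle|\le\varepsilon\|x\|\qquad\text{for all }i\le j\text{ and }x\in W_i .
$$

Assume this event. In the general case, $\varepsilon\|x\|\le\omega(x)$ everywhere. In the short-range case the same inequality holds, for large $d$, at every point the method uses when run on $f$. At any such point of $W_i$ and for every $j>i$,

$$
p_i(x)-p_j(x)\ge4\omega(x)-2\omega(x)\ge2 .
$$

So $f=f^{(i)}$ in a neighborhood of that point. By induction, the actual and auxiliary executions coincide. The output lies in $W_n$, so $p_n(\hat w)\ge0$ and $f(\hat w)\ge1/q$. Averaging over the frame gives a fixed choice with the stated probability. ∎

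**Proof of Theorem 5.1.** Replace $f(x)$ by

$$
\frac{\Lambda D^2}{\bar\Lambda\bar D^2}\,f\Big(\frac{\bar D}Dx\Big).
$$

The scale factors do not depend on $d$. The new loss has trace at most $\Lambda$ and a minimizer of norm $D$. Lemma E.1, applied to the correspondingly rescaled method, gives excess loss at least $\Lambda D^2/(64n^2\bar\Lambda)$. The two values of $\bar\Lambda$ give the two bounds. ∎

**Proof of Theorem 3.2.** Take $S=1$, so that $n=3$ and $\bar D$ is an absolute constant. Use the loss

$$
\tilde f=\frac{\bar D^2}{\kappa\eta}\,f .
$$

Its curvature is at most $C/(\kappa\eta)\le L$. Its trace is at most $Cr/(\kappa\eta)\le\Lambda$ in the general case, and at most $C/(\kappa\eta)\le\Lambda$ in the short-range case.

Gradient descent with $\eta\le1/L$ satisfies $\tilde f(x_\kappa)-\min\tilde f\le\bar D^2/(2\kappa\eta)$ and never increases its distance to $x^\star$. Hence $f(x_\kappa)-f^\star\le1/2$ and $R_0\le2\bar D$. Since $f(0)-f^\star\ge3$, we also have $R_0>0$.

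Lemma E.1 gives $f(\hat w)-f^\star\ge3$ with probability at least $1/2$. Because $f$ is $2$-Lipschitz, on this event

$$
\|\hat w-x_\kappa\|\ge1\ge\frac{R_0}{2\bar D}.\qquad∎
$$
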